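# Interactive Clustering with Few Clusters

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the split and merge model of Balcan and Blum, every finite concept class can be clustered from a small amount of feedback, but the user may be shown nearly as many clusters as there are data points. We determine what is possible when the number of clusters shown is limited. We characterize the query complexity under every such limit, and show that a class can be clustered with polynomially many clusters and requests exactly when its label matrix has large monochromatic rectangles under all product distributions. Our main theorem concerns $k$ conjunctions over $n$ variables. Any algorithm that shows at most $m/n$ clusters on $m$ points needs $n^{k-1-o(1)}$ requests, whatever its running time. The exponent is optimal, and without the limit $O(kn)$ requests suffice. On the positive side, we give a polynomial-time algorithm for image segmentation and other geometric classes that shows a near-linear number of clusters.

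## 1 Introduction

A person can correct a clustering only if it is small enough to inspect. Someone sorting a million articles into ten topics may be willing to look through fifty proposed clusters, but not fifty thousand. Balcan and Blum [4] introduced a model of such interaction, in which an algorithm repeatedly proposes a clustering of $m$ points. A user who has $k$ clusters in mind either accepts the proposal or makes one of two requests:

**Split:** The user names a proposed cluster that meets two or more target clusters, without saying how to divide it.

**Merge:** The user names two proposed clusters whose union lies inside one target cluster.

They showed that if each target cluster belongs to a class $C$, then $\mathrm{poly}(k,\log|C|)$ requests suffice. They also observed that the number of proposed clusters measures the burden on the user, and that for parity functions it cannot be kept small. This leaves a basic question: which classes can be clustered when *both* the number of requests and the number of clusters must be small?

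A small example shows why the limit matters. Suppose the data are the $n$ unit vectors in $\{0,1\}^n$ and $k=2$. Every subset of the data is then described by a conjunction. Starting from singletons, we finish after $n-2$ merges. If we may show only $W$ clusters, however, one of them has at least $n/W$ points. Under a random labeling it lies inside a target cluster with probability at most $2^{1-n/W}$. The user can keep asking for it to be split, and we learn almost nothing.

In this example the difficulty disappears at $W=n$. More generally, Balcan and Blum cluster $k$ conjunctions with about $n^{k-1}$ clusters and requests, and they ask whether the exponential dependence on $k$ can be avoided. We prove that their exponent is optimal for every algorithm that shows at most $m/n$ clusters. Our results are as follows.

1. Suppose the data lie in fixed dimension and the target clusters are made of $s$ semialgebraic pieces of bounded complexity. We give a polynomial-time algorithm that uses $O(s\log s)$ clusters and $s^{O(1)}\log m$ requests. This covers the image segmentation problem posed in [4], with boundaries of arbitrary slope.
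2. For disjunctions, we give an algorithm with disjoint proposals that uses $O(n\log n)$ requests, improving on $O(n^2)$. For conjunctions and fixed $k$, this gives $O(n^{k-1}\log n)$ requests in place of $O(n^{2(k-1)})$.
3. For every class and every limit $W\ge k$, we determine the query complexity within a factor $O(k\log|C|)$. As a consequence, clusterability with few clusters is equivalent to the existence of large monochromatic rectangles.
4. Our main result is that conjunctions require $n^{(1-\varepsilon)(k-1)}$ requests, for every $\varepsilon>0$, when at most $m/n$ clusters may be shown. This holds on datasets of polynomial size and for all $k$ up to a fixed power of $n$. It allows randomization, overlapping proposals and unlimited computation.

### 1.1 Related work and motivation

Awasthi and Zadeh [3] improved the generic bound of [4] to $O(k\log|C|)$, and Emamjomeh-Zadeh and Kempe [9] obtained this bound in a framework that tolerates noise. Neither bound controls the number of clusters. Awasthi and Zadeh also cluster axis-parallel boxes in $\mathbb R^d$ with $O((kd\log m)^d)$ requests. For fixed $d$, our geometric bound has a single factor of $\log m$ and allows curved boundaries, at the price of a higher power of $k$. Lelkes and Reyzin [16] give algorithms for linear classes, and cryptographic hardness for formulas, threshold circuits and automata. The local algorithms of [2] rely on stability assumptions on the data.

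The closest earlier lower bound is the one for parities in [4]. Section 5 extends its adversary, in the spirit of Angluin's approximate fingerprints [1]. The obstacle to a similar argument for conjunctions is that every data point must satisfy *exactly one* of the $k$ conjunctions, under every candidate target. Randomly chosen conjunctions do not have this property.

We obtain it from a linear order in which comparisons are cheap to certify and the first element is expensive to certify. The idea of comparing two elements by descending a Goldreich–Goldwasser–Micali tree comes from work on range avoidance [14, 7], particularly that of Li [17] and Korten and Pitassi [15]. We turn the order into a dataset using the index gadget [22] and the density restoration argument of lifting theorems [11, 18], applying Janson's inequality as Rossman does [23]. Our additions are an average-case bound on certifying the first element and a grouping of candidates. The first makes the result hold on polynomial-size datasets, and the second gives the exact exponent.

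Wang and Wu [24] recently constructed functions with efficient randomized protocols and no large monochromatic rectangles. The structure we need is different, namely a partition into a few sets with short certificates of non-membership.

## 2 Notation and Definitions

Let $S$ be a set of $m$ points and let $F$ be a known family of partitions of $S$, each with at most $k$ clusters. One member of $F$ is the target. If $F$ consists of the $k$-clusterings described by a class $C$, then $|F|\le |C|^k$. Logarithms are base 2 unless written $\ln$.

A set $h\subseteq S$ is *pure* for a clustering if it lies inside one of its clusters. For a distribution $\nu$ on $F$, write
$$p_\nu(h)=\Pr_{f\sim\nu}[\,h\text{ is pure for }f\,].$$
Removing points from $h$ cannot decrease $p_\nu(h)$.

A *proposal* is a collection of nonempty sets covering $S$. The user may request a split of any impure member, or a merge of any two members whose union is pure. If neither is possible, the proposal equals the target and is accepted. The algorithm finishes when a proposal is accepted. The user chooses adversarially among the valid requests.

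An algorithm has *width* $W$ if each of its proposals has at most $W$ clusters. We always assume $W\ge k$. All our algorithms are deterministic and propose partitions. All our lower bounds allow randomization and overlap.

## 3 Geometric Regions

Fix constants $d$ and $b$. A *piece* is a subset of $\mathbb R^d$ defined by a conjunction of at most $b$ polynomial inequalities of degree at most $b$. A clustering of $S\subset\mathbb R^d$ has *complexity* at most $s$ if $S$ can be covered by $s$ pieces, each meeting $S$ in a pure set. We assume $2\le s\le m$.

For boxes, balls or ellipsoids we may take $s=k$. Suppose instead that an image is divided into regions by $t$ noncrossing segments that avoid the data points. Then vertical decomposition into trapezoids gives $s=O(t)$. In particular, a planar nearest-center clustering without ties has $s=O(k)$.

Map each point to its vector of monomials of degree at most $b$. This places $S$ in a space $\mathbb R^{d'}$ of constant dimension, where pieces become intersections of $b$ halfspaces. Halfspaces cut out $O(m^{d'})$ subsets of $S$. Represent each such subset by a closed halfspace whose boundary misses $S$, and let $\mathcal P$ be the list of all intersections of $b$ representatives. Then $|\mathcal P|=m^{O(1)}$, and some $P_1,\dots,P_s\in\mathcal P$ cover $S$ and meet it in pure sets.

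We use the weighted cutting theorem [6, 19]. Given weighted hyperplanes in $\mathbb R^{d'}$ and $r\ge1$, one can in polynomial time cover the space by $O(r^{d'})$ closed, possibly unbounded, full-dimensional simplices. The hyperplanes meeting the interior of any one simplex carry at most a $1/r$ fraction of the weight.

The algorithm combines cuttings with the reweighting method of Clarkson [8] and Brönnimann and Goodrich [5]. Each $P\in\mathcal P$ starts with weight 1, and $\omega$ denotes the current total weight.

**Algorithm Cluster-Regions:**

1. While there is a point $x\in S$ such that the members of $\mathcal P$ containing $x$ weigh less than $\omega/(2s)$ in total, double their weights.
2. Let each $P$ contribute its weight to each of its bounding hyperplanes, and compute a cutting with $r=4bs$. Assign each point of $S$ to one simplex containing it. Clip the simplices that receive a point to a box containing $S$, and call the results *cells*.
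3. The *type* of $P$ is the set of cells contained in $P$. Let $T$ be the number of types. Call a type *heavy* if its members weigh at least $\omega/(8sT)$ in total. Cover the cells greedily by heavy types. Each chosen type gives one cluster, consisting of the points assigned to the cells it newly covers.
4. Propose this partition, and carry out merge requests as they arrive. On a split request to $h$, set the weight of every $P\supseteq h$ to zero and return to Step 1.

**Theorem 1.** *For fixed $d$ and $b$, Algorithm* **Cluster-Regions** *finds any target of complexity at most $s$ with width $O(s\log s)$, using $s^{O(1)}\log m$ requests and $\mathrm{poly}(m)$ arithmetic operations.*

*Proof:* There are $K=O(s^{d'})$ cells, each with $O(1)$ vertices. The type of $P$ is determined by which vertices lie in each of its $b$ halfspaces. Hence $T=O(K^{bd'})=s^{O(1)}$.

Consider a cell and a point $x$ assigned to it. After Step 1, the members of $\mathcal P$ containing $x$ weigh at least $\omega/(2s)$. Those with a bounding hyperplane through the interior of the cell's simplex weigh at most $b\omega/r=\omega/(4s)$. Every other member containing $x$ contains the entire cell, because $x$ lies on no bounding hyperplane. The types that are not heavy weigh at most $\omega/(8s)$ together. So each cell belongs to heavy types of total weight at least $\omega/(8s)$.

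By averaging, some heavy type always covers a $1/(8s)$ fraction of the uncovered cells. Step 3 therefore produces at most $8s\ln K+1=O(s\log s)$ clusters.

A cluster formed by a merge request is pure, so every split request concerns a cluster from Step 3. Such a cluster is contained in all members of a heavy type, and the request removes at least a $1/(8sT)$ fraction of the weight. It never removes one of $P_1,\dots,P_s$, since these contain no impure set.

Each doubling multiplies $\omega$ by at most $1+1/(2s)$ and doubles the weight of some $P_i$. After $u$ doublings and $q$ splits, we thus have
$$2^{u/s}\le\omega\le|\mathcal P|\,e^{u/(2s)}e^{-q/(8sT)}.$$
Since $\ln2>1/2$, it follows that $u=O(s\log m)$ and $q=O(sT\log m)$. At most $O(s\log s)$ merges occur in a row. This proves the request bound, and each step takes polynomially many operations. □

## 4 Conjunctions and Disjunctions

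Suppose we are given sets $R_1,\dots,R_M\subseteq S$, with $M\ge2$, and are promised that the pure ones cover $S$. The following algorithm keeps its proposals disjoint without ever restarting.

**Algorithm Cluster-Bundles:**

- Initially all indices are *live*. Assign each point $x$ to one index $j$ with $x\in R_j$, and let $A_j$ be the set assigned to $j$. Keep the live indices partitioned into *bundles*, initially singletons.
- For each bundle, propose the union of its sets $A_j$, omitting empty unions.
- On a merge request, unite the two bundles.
- On a split request to a bundle with at least two indices, divide it into two bundles whose sizes differ by at most one.
- On a split request to a bundle $\{j\}$, delete $j$. Reassign each $x\in A_j$ to a live index $i$ with $x\in R_i$.

**Theorem 2.** *Algorithm* **Cluster-Bundles** *has width $M$ and uses $O(M\log M)$ requests. Over $\{0,1\}^n$, it applies to disjunctions with $M=2n$, and to $k\ge2$ conjunctions with $M=(2n)^{k-1}$.*

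*Proof:* An index $j$ is deleted only if $A_j$, and hence $R_j$, is impure. Reassignment is therefore always possible. Note also that $A_j$ only grows while $j$ is live.

We maintain the invariant that, for each bundle with at least two indices, some target cluster meets all of its sets $A_j$. After a merge, all these sets are nonempty and their union is pure, so the invariant holds. Dividing a bundle or enlarging a set preserves it.

By the invariant, a bundle that receives a split request contains an index $j$ with $A_j$ impure. Charge the request to $j$. From then on $A_j$ stays impure, so its bundle never takes part in a merge. Each charge either halves that bundle, rounding up, or deletes $j$. There are thus at most $M(\lceil\log M\rceil+1)$ splits. The number of merges is at most $M$ plus the number of splits.

For disjunctions, take the set of points satisfying each literal. For conjunctions we use the reduction of [4], taking the set of points that falsify all the literals of each $(k-1)$-tuple. A point in a target cluster falsifies a literal of each of the other $k-1$ conjunctions. Every point of $S$ that falsifies those same literals lies in the same cluster. So the pure sets cover $S$. □

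## 5 A General Characterization

We now show that the stalling strategy from the introduction is essentially the only obstacle to clustering with a given width. Define
$$\beta_W=\min_\nu\ \max_{H}\ \min_{h\in H}p_\nu(h),$$
where $\nu$ ranges over distributions on $F$, and $H$ over partitions of $S$ into at most $W$ parts. The outer minimum exists by compactness. Taking $H$ to be the most likely target shows that $\beta_W\ge1/|F|$.

**Algorithm Bounded-Width-Clustering:**

1. Let $V\subseteq F$ be the set of clusterings consistent with all requests so far. Let $\nu$ be uniform on $V$, and put $\beta=\beta_W/2$.
2. Choose a partition into at most $W$ parts, each with $p_\nu(h)\ge\beta$.
3. While two parts satisfy $p_\nu(h\cup h')\ge\beta$, replace them by their union.
4. Propose the result. If a request is made, return to Step 1.

**Theorem 3.** *Algorithm* **Bounded-Width-Clustering** *has width $W$ and uses at most $2\ln|F|/\beta_W$ requests. Conversely, for every algorithm of width $W$ and every $q$, there are a target and a user for which it finishes within $q$ requests with probability at most $(q+1)\beta_W$.*

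*Proof:* Step 2 is possible by the definition of $\beta_W$. A split request eliminates at least a $\beta$ fraction of $V$. By Step 3, a merge request leaves less than a $\beta\le1-\beta$ fraction. The target is never eliminated, so after $q$ requests we have $1\le|F|e^{-\beta q}$. This is the upper bound.

For the lower bound, draw the target from a minimizing distribution $\nu$. Any proposal can be made into a partition by removing points from its clusters. Hence every proposal of at most $W$ clusters contains one with $p_\nu(h)\le\beta_W$. Designate such a cluster by a fixed rule. The user splits the designated cluster whenever it is impure, and otherwise gives any valid response.

Fix the algorithm's random choices, and consider the run in which the designated cluster is always split. This run does not depend on the target. With probability at least $1-(q+1)\beta_W$, the clusters designated in its first $q+1$ rounds are all impure. In that event the actual run agrees with it, and none of the first $q+1$ proposals is accepted. Averaging gives a single target with the stated bound. □

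In particular, at any given width, randomization and overlap save at most a factor $O(\log|F|)$ in the number of proposals.

## 6 Lower Bounds

As a first application, we show that the dimension in Theorem 1 cannot be allowed to grow freely, even for two centers.

**Theorem 4.** *Let $d$ be odd and $S=\{-1,1\}^d$. Suppose the target assigns each point to the nearer of $u$ and $-u$, for an unknown $u\in S$. Then $\beta_W\le 2We^{-d/4}$. Thus either the width or the number of requests must be $2^{\Omega(d)}$.*

*Proof:* Let $\mu$ be uniform on $S$, and draw $u$ from $\mu$. For nonempty $h$, let $B=\{u:\langle u,x\rangle<0\text{ for all }x\in h\}$. Then $h$ is pure with probability $2\mu(B)$.

Let $\phi$ be the Hamming distance to $h$. It vanishes on $h$ and exceeds $d/2$ on $B$. The bounded differences inequality [20] bounds the probability that $\phi$ deviates from its mean by at least $t$, in a given direction, by $e^{-2t^2/d}$. With $\theta=\min(\mathbf E\phi,d/2)$, this gives
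$$\mu(h)\mu(B)\le e^{-2\theta^2/d}\,e^{-2(d/2-\theta)^2/d}\le e^{-d/4}.$$
Every partition into at most $W$ parts has a part with $\mu(h)\ge1/W$, and the claim follows. □

We now come to our main theorem.

**Theorem 5.** *For every $\varepsilon\in(0,1)$ there are $\delta>0$ and $n_0$ with the following property. Let $n\ge n_0$, and let $k,\lambda\ge2$ and $m$ be integers with*
$$\max(k,\lambda)\le n^{\delta/\log\lambda},\qquad n^2\le m\le n^\lambda .$$
*Then there are a set $S\subseteq\{0,1\}^n$ of $m$ points and a distribution $\nu$ on partitions of $S$ into exactly $k$ clusters, each defined by a monotone conjunction, such that*
$$p_\nu(h)\le n^{-(1-\varepsilon)(k-1)}\qquad\text{for every }h\subseteq S\text{ with }|h|\ge n.$$
*Consequently, in the worst case, an algorithm of width at most $m/n$ finishes within $q$ requests with probability at most $(q+1)\,n^{-(1-\varepsilon)(k-1)}$.*

The idea is to give each cluster $c$ candidates, and to put a point in the cluster that owns the first candidate in a certain order. To rule out a cluster, it is enough to exhibit one outside candidate that precedes all $c$ of its own. This involves $c+1$ candidates, and we make each such event a single feature. To be certain that a cluster *wins*, on the other hand, one must examine all $c(k-1)$ outside candidates. The ratio $c(k-1)/(c+1)$ tends to the exponent $k-1$.

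This reasoning would fail if one could cheaply certify that some candidate is the first element of the entire order. We therefore construct an order for which that is unlikely to be possible.

### 6.1 Parameters

Set
$$c=\lceil6/\varepsilon\rceil,\qquad g=n^{\delta/\log\lambda},\qquad \sigma=\lceil g^2\rceil,\qquad D=\lceil\log(\lambda^2/\delta)\rceil,$$
$$\kappa=\sigma^6,\qquad N=\lfloor n^{1/(c+2)}\rfloor,\qquad \gamma=n^{-(1-\varepsilon/2)(k-1)}.$$
Choose $\delta\in(0,1)$ so small that $84c\delta(3+\log(1/\delta))<1/(c+2)$. For large $n$ we then have
$$k\log n+2ck\le\sigma,\qquad \lceil\log m\rceil\le\sigma,\qquad 2^D\sigma+ck\le\sigma^3,\tag{1}$$
$$\sigma^{-(2^D-1)}+e^{-\sigma/4}\le\frac1{8m},\tag{2}$$
$$\sigma^{28Dc}\le\tfrac12\, n^{1/(c+2)}.\tag{3}$$

To check these, note that $\lambda\le g$ implies $(\log g)^2\ge\delta\log n$. So $g/\log n\to\infty$, uniformly in $\lambda$. Now (1) follows from $k,\lambda\le g$ and $2^D\le2\sigma/\delta$.

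For (2), we have
$$(2^D-1)\log\sigma\ge\frac{2(\lambda^2-\delta)}{\log\lambda}\log n\ge(\lambda+1)\log n,$$
and $e^{-\sigma/4}\le e^{-\lambda g/4}\le n^{-\lambda-1}$. Both terms in (2) are therefore at most $1/(nm)$.

For (3), use $\sigma\le g^3$ and $D\le(3+\log(1/\delta))\log\lambda$, together with the choice of $\delta$.

Finally, (3) gives $N\ge2\kappa$ and $(\kappa/N)^c\le\sigma^{7c}n^{-c/(c+2)}\le n^{-1+3/(c+2)}$. Hence
$$(\kappa/N)^{c(k-1)}\le\gamma.\tag{4}$$

### 6.2 An order whose first element is hard to certify

Take a complete binary tree of height $D$. We use two kinds of variables.

- For each internal node $v$ and each $t\in[\sigma]$, there is a *pointer* $z_{v,t}\in[\sigma]^2$.
- There are $ck$ *slots* with values in $[\sigma]$, divided into $k$ groups of $c$.

By (1), there are at most $\sigma^3$ variables.

An assignment $z$ defines a linear order $\prec_v$ on $[\sigma]$ at each node $v$. At a leaf it is the usual order. At a node $v$ with children $v_0,v_1$, we compare $t$ and $t'$ by comparing the pairs $z_{v,t}$ and $z_{v,t'}$ lexicographically, using $\prec_{v_0}$ in the first coordinate and $\prec_{v_1}$ in the second. If the pairs are equal, we use the usual order of $t$ and $t'$.

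Order the slots by their values under $\prec_{\mathrm{root}}$, breaking ties by a fixed numbering of the slots. The *label* $\ell(z)\in[k]$ is the group containing the first slot.

Call a partial assignment *short* if it sets at most $c+1$ slots and at most $2Dc$ pointers. It *excludes* $w$ if no completion has label $w$, and it *forces* $w$ if every completion has label $w$.

**Lemma 1.** *We have $\ell(z)\ne w$ if and only if $z$ extends a short partial assignment that excludes $w$.*

*Proof:* The "if" direction is immediate. For the converse, note that to compare two distinct elements at an internal node, we can read their two pointers. If these are equal, the comparison is decided. Otherwise we continue at one child, according to the first coordinate in which they differ. So a comparison at the root is determined by at most $2D$ pointers.

If $\ell(z)\ne w$, record the first slot, the $c$ slots of group $w$, and the pointers read in comparing the former with each of the latter. In every completion, a slot outside group $w$ precedes all the slots of that group. □

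**Lemma 2.** *Let $J$ be a set of variables containing fewer than $c(k-1)$ slots and fewer than $\sigma-c$ pointers. For each $w$, a uniformly random assignment to $J$ forces $w$ with probability at most $\sigma^{-(2^D-1)}$.*

*Proof:* Call the variables outside $J$ *free*. Given an assignment to $J$, let $T_v$ be the set of elements that are first under $\prec_v$ in some completion. This set is nonempty, and depends only on the assigned pointers at $v$ and its descendants. Call $v$ *narrow* if $|T_v|\le c$.

First, we claim that if the assignment forces $w$, then the root is narrow. Some slot outside group $w$ is free. Given $t\in T_{\mathrm{root}}$, complete the pointers so that $t$ is first. Put $t$ in that free slot, and put values other than $t$ in the remaining free slots. The first slot now holds $t$ and must belong to group $w$. So $t$ is the value of one of the at most $c$ assigned slots of group $w$. This proves the claim.

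Next, let $v$ be a narrow internal node, and take $(t_0,t_1)\in T_{v_0}\times T_{v_1}$. The two subtrees have disjoint variables, so we can complete them to make both $t_0$ and $t_1$ first. Then $(t_0,t_1)$ is the lexicographically first pair. If any pointer at $v$ holds this pair, the first element under $\prec_v$ is the least $t$ whose pointer holds it.

Some *assigned* pointer at $v$ must hold the pair. Otherwise, any of the more than $c$ free pointers at $v$ could be made the only one holding it, and $v$ would not be narrow. By giving all free pointers at $v$ other values, we see that $T_v$ contains an element whose assigned pointer equals $(t_0,t_1)$. Different pairs give different elements, so $|T_{v_0}||T_{v_1}|\le|T_v|\le c$.

Thus, if $v$ is narrow, then both children are narrow and every pair in $T_{v_0}\times T_{v_1}$ is held by an assigned pointer at $v$.

Now choose the assignment to $J$ at random. The two subtrees and the pointers at $v$ are mutually independent. Condition on the subtrees and choose one pair in $T_{v_0}\times T_{v_1}$. The probability that an assigned pointer at $v$ holds it is at most $\sigma/\sigma^2$. Therefore
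$$\Pr[v\text{ narrow}]\le\frac1\sigma\,\Pr[v_0\text{ narrow}]\,\Pr[v_1\text{ narrow}].$$
By induction on the height, the root is narrow with probability at most $\sigma^{-(2^D-1)}$. □

### 6.3 Data points and targets

Give each variable $i$ an address range $[L_i]$, where $L_i=N$ for slots and $L_i=2\kappa$ for pointers. A *table* $x$ specifies a value $x_i(u)$ of variable $i$ for each $i$ and each address $u\in[L_i]$. An *address vector* $a\in\prod_i[L_i]$ selects from the table the assignment $x[a]=(x_i(a_i))_i$. Tables will be our data points, and address vectors our targets. Target $a$ puts $x$ in cluster $\ell(x[a])$.

We introduce one Boolean *feature* for each pair $(\pi,b)$, where $\pi$ is a short partial assignment and $b$ gives an address to each variable set by $\pi$. The feature equals 0 on $x$ if $x_i(b_i)=\pi_i$ for all these variables, and equals 1 otherwise.

A feature is described by a set of triples (variable, address, value). By (1), there are fewer than $\sigma^2N$ triples for slots and fewer than $\sigma^{12}$ for pointers. By (3), the number of features is therefore at most
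$$(\sigma^2N)^{c+1}\sigma^{24Dc}\le\sigma^{28Dc}N^{c+1}\le n/2 .$$

Let $C_{a,w}$ be the conjunction of all features $(\pi,b)$ in which $\pi$ excludes $w$ and $b$ agrees with $a$. Lemma 1 says that, for every table $x$,
$$C_{a,w}(x)=1\iff\ell(x[a])=w.\tag{5}$$
So for each $a$, every table satisfies exactly one of $C_{a,1},\dots,C_{a,k}$.

We will use Janson's inequality in the following form [13, Theorem 2.14]. Let $R$ be a random subset of a finite set, with elements included independently, and let $(E_a)$ be a finite family of nonempty subsets. Put $\Lambda=\sum_a\Pr[E_a\subseteq R]$. Let $\Delta$ be the sum of $\Pr[E_a\cup E_{a'}\subseteq R]$ over all ordered pairs with $E_a\cap E_{a'}\neq\emptyset$, including those with $a=a'$. Then $R$ contains no $E_a$ with probability at most $e^{-\Lambda^2/(2\Delta)}$.

**Lemma 3.** *Let $B$ contain more than a $\gamma$ fraction of all address vectors, and let $w\in[k]$. For a uniformly random table $x$,*
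$$\Pr\big[\ell(x[a])=w\text{ for all }a\in B\big]\le\frac1{8m}.$$

*Proof:* Choose a set $J$ of variables and addresses $b=(b_i)_{i\in J}$ to maximize $\kappa^{|J|}|B'|$, where $B'$ is the set of vectors in $B$ that agree with $b$. By maximality, for any set $U$ of variables disjoint from $J$,
$$\text{at most }\kappa^{-|U|}|B'|\text{ members of }B'\text{ have any given addresses on }U.\tag{6}$$

Comparing with the choice $J=\emptyset$ gives $|B|\le\kappa^{|J|}|B'|\le\kappa^{|J|}\prod_{i\notin J}L_i$. Hence
$$\gamma<\prod_{i\in J}\frac{\kappa}{L_i}.$$
Every factor is at most $1/2$. By (4), $J$ contains fewer than $c(k-1)$ slots. It also contains fewer than $\log(1/\gamma)\le k\log n\le\sigma-c$ pointers. So Lemma 2 applies.

Reveal the entries of $x$ for the variables in $J$. The assignment $(x_i(b_i))_{i\in J}$ is uniform, so it forces $w$ with probability at most $\sigma^{-(2^D-1)}$. Suppose it does not, and fix a completion $y$ with $\ell(y)\ne w$. We show that, with high probability, $x[a]=y$ for some $a\in B'$.

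Define
$$R=\{(i,u):i\notin J,\ x_i(u)=y_i\},\qquad E_a=\{(i,a_i):i\notin J\}\quad(a\in B').$$
Then $x[a]=y$ exactly when $E_a\subseteq R$. The unrevealed entries are still uniform, so each $(i,u)$ lies in $R$ independently, with probability $p_i\ge\sigma^{-2}$. Writing $P=\prod_{i\notin J}p_i$, we have $\Lambda=|B'|P$.

If $U$ is the set of variables outside $J$ on which $a$ and $a'$ agree, then
$$\Pr[E_a\cup E_{a'}\subseteq R]=P^2\prod_{i\in U}p_i^{-1}\le P^2\sigma^{2|U|}.$$
Summing with the help of (6), we obtain
$$\frac{\Delta}{\Lambda^2}\le\sum_{U\ne\emptyset}\Big(\frac{\sigma^2}{\kappa}\Big)^{|U|}\le(1+\sigma^{-4})^{\sigma^3}-1\le\frac2\sigma .$$
By Janson's inequality, the probability that no $a\in B'$ has $x[a]=y$ is at most $e^{-\sigma/4}$. Adding the two error probabilities and applying (2) proves the lemma. □

### 6.4 Choosing the dataset

*Proof of Theorem 5:* Draw $m$ independent uniform tables. Encode each as a point of $\{0,1\}^n$ by listing its features and writing its serial number in the remaining coordinates. There is room for this because $\lceil\log m\rceil\le\sigma\le n/2$. We obtain a set $S$ of $m$ distinct points, and we require two properties of it.

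Call a conjunction of features *rare* if a uniform table satisfies it with probability at most $1/(8m)$. The first property is that no rare conjunction is satisfied by $n$ points of $S$. There are at most $2^n$ conjunctions of features, so this fails with probability at most
$$2^n\binom mn(8m)^{-n}\le4^{-n}.$$

The second property is that every $C_{a,w}$ is satisfied by some point of $S$. For fixed $a$, the assignment $x[a]$ is uniform. Condition on its pointers. With probability at least $\sigma^{-1}(1-ck/\sigma)\ge1/(2\sigma)$, a specified slot of group $w$ is the only slot holding the first element of $\prec_{\mathrm{root}}$. There are at most $n^{\sigma^3}$ address vectors, so the property fails with probability at most $kn^{\sigma^3}e^{-m/(2\sigma)}$. This tends to zero, since $\sigma^{28}\le n$ and $m\ge n^2$.

Fix a set $S$ with both properties. By (5), each address vector partitions $S$ into exactly $k$ clusters defined by monotone conjunctions. Let $\nu$ be the distribution of this partition under a uniform address vector.

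Now take $h\subseteq S$ with $|h|\ge n$, and let $B_w$ be the set of address vectors that put all of $h$ in cluster $w$. Every point of $h$ satisfies the conjunction $\bigwedge_{a\in B_w}C_{a,w}$. If $B_w$ had density greater than $\gamma$, this conjunction would be rare by Lemma 3, contradicting the first property. Thus
$$p_\nu(h)\le k\gamma\le n^{-(1-\varepsilon)(k-1)},$$
where we used $k\le2^{k-1}\le n^{\varepsilon(k-1)/2}$.

Every partition into at most $m/n$ parts has a part with at least $n$ points. The last assertion of the theorem now follows from Theorem 3. □

**Corollary 1.** *Consider algorithms that cluster $k$ conjunctions over $\{0,1\}^n$ with success probability at least $1/2$.*

*(a) Fix $k\ge2$ and an integer $\lambda\ge k+1$, and let $m=n^\lambda$. For every width between $(2n)^{k-1}$ and $m/n$, the optimal worst-case number of requests is $n^{k-1+o(1)}$.*

*(b) For every $\varepsilon\in(0,1)$ and integer $b\ge1$ there is an $\eta>0$ such that, for large $n$ and all $2\le k\le n^\eta$, an algorithm of width $(nk\log m)^b$ needs at least $\frac12n^{(1-\varepsilon)(k-1)}-1$ requests on some dataset of size $m=n^{3b+1}$.*

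*Proof:* Part (a) combines Theorem 2 with Theorem 5 for arbitrarily small $\varepsilon$. For (b), take $\lambda=3b+1$ and $\eta=\delta/\log\lambda$. For large $n$ we have $\lambda\le n^\eta$ and $(nk\log m)^b\le n^{3b}=m/n$, so Theorem 5 applies. □

At $k=\lfloor n^\eta\rfloor$, the bound in (b) is exponential in a power of $n$. A conjunction on the cube is also a box and a halfspace, so the lower bounds hold for those classes in $\mathbb R^n$. They also hold in the extended model of [4], which only adds possible targets.

## 7 Relation to Communication Complexity

Number the clusters of each $f\in F$. The *label matrix* has a row for each $x\in S$ and a column for each $f\in F$, and records which cluster of $f$ contains $x$. Define
$$\rho=\min_{\mu,\nu}\ \max_{h\subseteq S}\ \mu(h)\,p_\nu(h),$$
where $\mu$ and $\nu$ are distributions on $S$ and $F$.

The columns for which $h$ is pure fall into at most $k$ sets, each forming a monochromatic rectangle with $h$. So, within a factor $k$, $\rho$ is the mass of the largest monochromatic rectangle under the worst product distribution. This is the quantity behind the product method of Impagliazzo and Williams [12]. That method does not characterize $\mathsf{P}^{\mathsf{NP}}$ communication, for which it gives lower bounds [10]. It does characterize clustering with few clusters.

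**Theorem 6.** *An algorithm of width $W$ that finishes within $Q$ requests with probability at least $1/2$ satisfies $W(Q+1)\ge1/(2\rho)$. Conversely, for every $W>(\ln m)/\rho$, some algorithm of width $W$ uses at most $2\ln|F|/\rho$ requests. Hence a class $C$ can be clustered with $\mathrm{poly}(k,\log m,\log|C|)$ width and requests if and only if $1/\rho\le\mathrm{poly}(k,\log m,\log|C|)$ on every dataset.*

*Proof:* Take $\mu,\nu$ attaining $\rho$. Every partition into at most $W$ parts has a part with $\mu(h)\ge1/W$, and this part has $p_\nu(h)\le W\rho$. Thus $\beta_W\le W\rho$.

For the converse, fix $\nu$ and build a partition greedily. Let $\mu$ be uniform on the uncovered points. Some set $h$ has $\mu(h)p_\nu(h)\ge\rho$, so both factors are at least $\rho$. Take the uncovered points of $h$ as the next part. After $W$ steps, at most $me^{-\rho W}<1$ points remain. Thus $\beta_W\ge\rho$. Both claims now follow from Theorem 3. □

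The log-rank conjecture asserts that a Boolean matrix of real rank $r$ has deterministic communication complexity $\mathrm{polylog}\,r$. It has an exact counterpart in this model.

**Corollary 2.** *The log-rank conjecture holds if and only if every family with at most two clusters, whose Boolean label matrix has rank $r$, can be clustered with $2^{\mathrm{polylog}\,r}$ width and requests.*

*Proof:* Under the conjecture, the matrix can be partitioned into at most $R=2^{\mathrm{polylog}\,r}$ monochromatic rectangles, where we take $R\ge2$. For any $\nu$, each row meets a rectangle whose columns have mass at least $1/R$. The row sets of these rectangles cover $S$, so $\beta_R\ge1/R$. A Boolean matrix of rank $r$ has at most $2^r$ distinct columns, so Theorem 3 gives at most $2Rr$ requests.

Conversely, view the columns of any Boolean matrix of rank $r$ as clusterings of its rows. The assumed algorithm and Theorem 6 give a monochromatic rectangle containing a $2^{-\mathrm{polylog}\,r}$ fraction of the entries. Nisan and Wigderson [21] proved that this property, holding for all Boolean matrices, implies the conjecture. □

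## 8 Conclusions

We have characterized split and merge clustering when the user can inspect only a limited number of clusters. For geometric regions in fixed dimension, a near-linear number of clusters is enough. For conjunctions, a limit of $m/n$ raises the number of requests from $O(kn)$ to $n^{k-1-o(1)}$. This gives an unconditional negative answer to the question of [4] about conjunctions, for all algorithms of width polynomial in $n$, $k$ and $\log m$. It does not address the running time of algorithms that may show nearly $m$ clusters.

Three questions remain. First, how does the query complexity of conjunctions fall as the width grows from $m/n$ to $m$? Second, can the factor $\ln m$ in the width bound of Theorem 6 be removed while keeping the number of requests polynomial? Finally, the exponent of $s$ in Theorem 1 is large. What is the best exponent for planar segmentation at near-linear width?
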